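# Conservative Combinatory Rules and Bounded Lexical Ambiguity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In (Costa Florêncio, 2001) a combinatory rule is called *conservative* if it lowers the degree of its functor. A rigid grammar under such rules is compiled there into a $k$-valued classical grammar, with $k$ depending on the grammar (Lemma 12). From this it is concluded that the rigid grammars have finite elasticity (Theorem 14).

We show that the compilation has a converse: a fixed set of conservative rules can absorb all the lexical ambiguity of classical grammars. We also determine exactly how many rules are needed to keep the ambiguity bounded. Let the alphabet have $m$ letters. Application is always available and is not counted.

1. Under a suitable set of $3m+1$ conservative rules, the **rigid** grammars generate every context-free language whose words have length at least 2.
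2. Under a suitable set of $m$ conservative rules, the $(12m+5)$-valued grammars generate exactly the $\epsilon$-free context-free languages.
3. The number $m$ is optimal. Under **any** set of fewer conservative rules, and for any $k$, the $k$-valued grammars miss a finite language.
4. With $m+1$ rules and $k=2m^2+2m+3$, the conclusion of item 2 can be reached by conservative rules that denote linear combinators, as application and composition do.

Consequently the $k$ in Lemma 12 of that paper cannot be made independent of the grammar, even if only the string language is to be preserved, and its Theorem 14 is false as stated. The rules in items 1, 2 and 4 are built for the purpose. They are not the usual composition and substitution rules.

The closest earlier results concern other calculi. In (Safiullin, 2007) every $\epsilon$-free context-free language is given a rigid Lambek grammar, and (Kuznetsov, 2021) extends this to the calculus with empty antecedents. These grammars use the whole calculus and choose their own goal type, whereas we use finitely many binary rules and a primitive goal. With application alone the $k$-valued hierarchy is strict (Kanazawa, 1998), although rigid grammars define homomorphic encodings of all $\epsilon$-free context-free languages (Vishnikin and Okhotin, 2025). A different sufficient condition for the learnability of certain classes of combinatory grammars is given in (Moreau, 2005).

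## 2 Finite elasticity

Learning means identification in the limit from positive data.

**Definition 1** (Motoki et al., 1991) *A class has infinite elasticity if it contains languages $L_0,L_1,\dots$ for which there are sentences $s_0,s_1,\dots$ with $s_n\notin L_n$ and $s_0,\dots,s_n\in L_{n+1}$ for every $n$. Otherwise it has finite elasticity.*

An infinite strictly increasing chain of languages is a witness to infinite elasticity. We use two known results.

**Theorem 2** (Gold, 1967; see Kanazawa, 1998) *A class that contains an infinite strictly increasing chain of languages, together with its union, is not learnable.*

**Theorem 3** (Kanazawa, 1998) *Let $Q\subseteq\Sigma^*\times\Upsilon^*$ relate each string over $\Sigma$ to finitely many strings. If a class $\mathcal M$ of languages over $\Upsilon$ has finite elasticity, so does $\{Q^{-1}[M]\mid M\in\mathcal M\}$.*

## 3 Categorial grammars and combinatory rules

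Throughout, $\Sigma$ has $m\ge1$ letters and $\Sigma^{\ge2}$ is the set of strings of length at least 2.

*Types* are built with $/$ and $\backslash$ from infinitely many primitive types, among them the distinguished type $t$. The *degree* of a type is its number of slashes. We write $A|B$ for either $A/B$ or $B\backslash A$, and let $/$ and $|$ associate to the left. If $h$ contains no slash, then $h|B_n|\cdots|B_1$ has *head* $h$ and *arguments* $B_n,\dots,B_1$, of which $B_1$ is the *last*.

A *grammar* assigns finitely many types to each letter; these are its *lexical* types. It is *$k$-valued* if no letter receives more than $k$ types, and *rigid* if it is 1-valued.

A *rule* has the form $F,A\Rightarrow C$ or $A,F\Rightarrow C$. Its *functor* $F$, *argument* $A$ and *result* $C$ are type schemata, which may contain variables. Let $\mathcal R$ be a finite set of rules. A string *has type* $T$ if some choice of lexical types for its letters reduces to $T$ by instances of rules in $\mathcal R$ and of the application rules
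$$X/Y,\;Y\Rightarrow X\qquad\text{and}\qquad Y,\;Y\backslash X\Rightarrow X.$$
The strings of type $t$ form the *string language* of the grammar. Their derivation trees, with types erased, form its *structure language*. It will not matter whether nodes retain the names of rules or only their directions. *Classical* grammars are the case $\mathcal R=\emptyset$.

**Theorem 4** (Kanazawa, 1998) *For fixed $\Sigma$ and $k$, the string languages of the $k$-valued classical grammars have finite elasticity.*

**Definition 5** *A rule is*

- conservative *if its argument is not a bare variable and, in every instance, the result has lower degree than the functor;*
- functor-determined *if every variable of its result occurs in its functor.*

Conservative rules are functor-determined, since a variable missing from the functor could be replaced by an arbitrarily large type. We impose the degree condition on instances because that is how it is used in Proposition 9 of (Costa Florêncio, 2001). The rules constructed below also lower the degree as schemata.

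The following is the part of the compilation that we need.

**Proposition 6** *Under finitely many conservative rules, every grammar generates an $\epsilon$-free context-free language.*

**Proof:** Derived types have bounded degree and contain only primitive types from the grammar and the rules. So there are finitely many of them, and they can serve as nonterminals. $\square$

## 4 Trading type assignments for rules

We shall store many productions in one type, arranged as a tree. Each rule application moves one step down the tree and consumes one constituent. Thus the productions must be long enough to pay for the choices that select them.

### 4.1 Packing productions into few trees

Call a context-free grammar $H$ *prefixed* if its start symbol $S$ occurs in no right-hand side, and every right-hand side begins with a terminal and has length at least 2. Let $e(u)$ be the number of productions with right-hand side $u$. For $a\in\Sigma$ put
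$$w_a(H,\lambda)=\sum_u (1+e(u))\,\lambda^{1-|u|},$$
where $u$ ranges over the distinct prefixes of right-hand sides (proper or not) that begin with $a$ and have length at least 2.

The point of the next lemma is that its bound does not depend on the language.

**Lemma 7** *Let $\lambda>m$ and $\eta>0$. Every context-free $L\subseteq\Sigma^{\ge2}$ has a prefixed grammar $H$ such that, for all $a\in\Sigma$,*
$$w_a(H,\lambda)\le\frac{2m}{\lambda-m}+\eta .$$

**Proof:** Take a grammar $H_0$ for $L$ in the normal form of (Greibach, 1965), in which each right-hand side is one terminal followed by nonterminals. Let $V$ be its set of nonterminals and $S_0$ its start symbol. Integers $\ell\ge1$ and $M\ge2$ will be chosen below.

The nonterminals of $H$ are $S$ and the pairs $[B,x]$ with $B\in V$ and $x\in\Sigma^\ell$. An *expansion* of $B$ is either

- a terminal string of length less than $\ell+M$ derivable from $B$ in $H_0$, or
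- a *block* $x[B,x]$, with $x\in\Sigma^\ell$.

Include $S\to\beta$ for every expansion $\beta$ of $S_0$. Next, consider each leftmost derivation of $\ell+M$ steps in $H_0$, written as
$$B\Rightarrow^* xyB_1\cdots B_j,\qquad x\in\Sigma^\ell,\quad y\in\Sigma^M,\quad j\ge0 .$$
For every choice of expansions $\beta_i$ of the $B_i$, include
$$[B,x]\to y\beta_1\cdots\beta_j .$$
This grammar is finite and prefixed.

By induction on derivations, if $[B,x]$ derives a terminal string $z$ in $H$, then $B$ derives $xz$ in $H_0$. Conversely, if $B$ derives $z$ in $H_0$, then some expansion of $B$ derives $z$ in $H$. For $|z|<\ell+M$ take $z$ itself. Otherwise cut a leftmost derivation of $z$ after $\ell+M$ steps, and apply induction on length to the yields of the remaining nonterminals. Hence $H$ generates $L$.

For the estimate, give a string $u$ the weight $\lambda^{-|u|}$. Call terminals and blocks *pieces*. Every prefix of a right-hand side is a concatenation of pieces. The pieces have total weight
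$$q=\frac m\lambda+\frac{|V|}{\lambda}\left(\frac m\lambda\right)^{\ell},$$
and those beginning with $a$ have total weight $q/m$.

Let $U_a$ be the set of concatenations of pieces that begin with $a$ and have length at least 2. If $q<1$, then
$$Z_a:=\sum_{u\in U_a}\lambda^{1-|u|}\le\frac{\lambda q}{m(1-q)}-1 .$$
As $\ell$ grows, $q$ tends to $m/\lambda$ and the right side tends to $m/(\lambda-m)$. Fix $\ell$ so that $2Z_a\le 2m/(\lambda-m)+\eta/2$ for all $a$.

Only productions of $S$ can have right-hand sides shorter than $M$. So $e(u)\le1$ when $|u|<M$, and $e(u)\le1+|V|m^\ell$ always. Therefore
$$w_a(H,\lambda)\le 2Z_a+|V|m^\ell\sum_{u\in U_a,\ |u|\ge M}\lambda^{1-|u|}.$$
The set $U_a$ does not depend on $M$, so the last sum is a tail of a fixed convergent series. Choose $M$ so that the second term is at most $\eta/2$ for all $a$. $\square$

**Definition 8** *Consider a finite forest whose roots are labelled by letters, whose edges are labelled by grammar symbols, and whose leaves are labelled by nonterminals. The* word *of a node is the label of its root followed by the edge labels on the path to the node. Its* level *is the length of its word. This is a* forest for *a set $P$ of productions if*
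$$P=\{B\to\mathrm{word}(v)\mid v\text{ is a leaf labelled }B\}.$$

Different nodes may have the same word. The next proof adapts the bottom-up construction behind the inequality of (Kraft, 1949).

**Lemma 9** *Let $P$ be a subset of the productions of a prefixed grammar $H$, and let $\lambda,\gamma>0$. Let $b_1,b_2,\dots$ be positive integers with $b_1\cdots b_i\ge\lambda^i/\gamma$ for all $i\ge1$. Then $P$ has a forest in which nodes of level $j$ have at most $b_j$ children, and at most $\lceil\gamma\,w_a(H,\lambda)\rceil$ roots are labelled $a$.*

**Proof:** Let $e_P(u)\le e(u)$ count the productions of $P$ with right-hand side $u$. Treat the nonempty prefixes $u$ of right-hand sides of $P$ in order of decreasing length.

For each $u$, create one leaf for each production $B\to u$ in $P$. Then collect all nodes already created for words $u\alpha$, where $\alpha$ is any symbol. Divide them into as few groups of size at most $b_{|u|}$ as possible, and give each group a new parent with word $u$. The number of nodes created for $u$ is
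$$n(u)=e_P(u)+\left\lceil\frac1{b_{|u|}}\sum_\alpha n(u\alpha)\right\rceil .$$
For $|u|\ge2$, bound the ceiling by its content plus 1 and unfold the recursion. Since $e_P(a)=0$, this gives
$$n(a)\le\left\lceil\sum_u\frac{1+e(u)}{b_1\cdots b_{|u|-1}}\right\rceil\le\lceil\gamma\,w_a(H,\lambda)\rceil ,$$
with $u$ ranging as in the definition of $w_a$. $\square$

### 4.2 Selection rules

**Definition 10** *For $r\ge1$, the set $\mathcal S_r$ consists of the following $r$ rules, one for each $i=1,\dots,r$:*
$$X/\bigl(Y_0/\cdots/Y_{i-1}/(U/K)/Y_{i+1}/\cdots/Y_r\bigr)/Z,\quad W/K\ \Rightarrow\ U .$$

These rules are conservative, since the result is a proper subtype of the functor. They give access to $r$ children of a node. At some nodes, application will give access to one more.

Call a node *full* if it has $r+1$ children. An *$r$-forest* is one in which every node has at most $r+1$ children, and no child of a full node is full or a leaf.

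**Lemma 11** *Suppose that the productions of a prefixed grammar $H$ have an $r$-forest with at most $k\ge1$ roots per letter. Then some $(k+1)$-valued grammar generates $L(H)$ under $\mathcal S_r$. If no node is full, a $k$-valued grammar suffices. In both cases, additionally assigning $t$ to a letter adds just that one-letter word to the language.*

**Proof:** Take distinct primitive types $o$, $c$, and $p_\alpha$ for each grammar symbol $\alpha\ne S$, all different from $t$. Put $\bar\alpha=o/p_\alpha$.

Designate one child of each full node as *applied*. All other children of any node are *stored*. If an inner node $v$ has stored children $v_1,\dots,v_j$, reached by edges labelled $\alpha_1,\dots,\alpha_j$, its *store* is
$$s(v)=c/(\tau(v_1)/p_{\alpha_1})/\cdots/(\tau(v_j)/p_{\alpha_j})/o/\cdots/o ,$$
padded to exactly $r$ arguments. The types $\tau(v)$ are as follows.

| node $v$ | $\tau(v)$ |
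|---|---|
| leaf labelled $S$ | $t$ |
| leaf labelled $B\neq S$ | $\bar B$ |
| full, with applied child $v'$ on an edge labelled $\alpha$ | $o/s(v')/s(v)/\bar\alpha$ |
| applied child of $v''$ | $o/s(v)/s(v'')$ |
| root labelled $a$, not full | $o/s(v)/p_a$ |
| any other inner node | $o/s(v)/o$ |

The recursion is well founded. A store refers only to stored children, and the type of a stored child depends only on its own subtree.

Assign to each letter $a$ the type $\bar a$ and the types of all roots labelled $a$. If no node is full and $a$ labels a root, omit $\bar a$.

Let $\mathcal T$ consist of all types $\tau(v)$ and $\bar a$. Call a type *$\alpha$-marked* if its last argument is $p_\alpha$. We list all combinations of two members of $\mathcal T$. No backslashes occur, so backward application is impossible.

*Forward application.* The last argument of the functor must belong to $\mathcal T$. The types $o$ and $p_\alpha$ do not. Neither do stores, because their head is $c$. So the functor is $\tau(v)$ for a full node $v$. The argument is $\bar\alpha$, where $\alpha$ labels the edge to the applied child, and the result is the type of that child.

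*The $i$-th selection rule.* The functor has at least two arguments, so it is $\tau(v)$ for an inner node $v$. In every case its next-to-last argument is $s(v)$. The rule applies exactly when $v$ has an $i$-th stored child $v_i$ and the argument is $\alpha_i$-marked. The result is $\tau(v_i)$.

We now prove by induction on derivations:

> If a string $z$ has type $T$, then either $z=a$ and $T=\bar a$ for a letter $a$, or $T=\tau(v)$ for a node $v$ whose word derives $z$ in $H$.

This holds for lexical types. By the table, an $\alpha$-marked type is $\bar\alpha$ for a letter $\alpha$, or the type of a root labelled $\alpha$, or the type of a leaf labelled $\alpha$. So the induction hypothesis implies that a string of $\alpha$-marked type is derivable from $\alpha$. Every combination listed above follows an edge labelled $\alpha$ and appends a string of $\alpha$-marked type. This proves the induction step. Since only leaves labelled $S$ have type $t$, every generated string is in $L(H)$.

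Conversely, suppose $B$ derives $z$ in $H$. We show by induction that $z$ has type $\bar B$, or type $t$ if $B=S$. Let the derivation begin with $B\to a\alpha_1\cdots\alpha_j$, and take a leaf for this production. Give the initial $a$ the type of the root above that leaf. The substring derived from $\alpha_i$ has type $\bar\alpha_i$, by the lexicon or by induction, so the combinations above lead down to the leaf. If $\bar\alpha_i$ was omitted from the lexicon, no node is full. Then only selection is needed, and an $\alpha_i$-marked root type serves instead.

Finally, $t$ takes part in no combination, which proves the last assertion. $\square$

**Theorem 12** *Under $\mathcal S_{3m+1}$, every context-free $L\subseteq\Sigma^{\ge2}$ is generated by a rigid grammar. The 2-valued grammars generate exactly the $\epsilon$-free context-free languages over $\Sigma$.*

**Proof:** Take $\lambda=3m+1$. Since $2m/(\lambda-m)<1$, Lemma 7 gives a grammar $H$ with $w_a(H,\lambda)\le1$ for all $a$. Lemma 9, with $\gamma=1$ and every $b_j=3m+1$, gives a forest with at most one root per letter and no full nodes. Apply Lemma 11. The second statement follows from the last assertion of that lemma and Proposition 6. $\square$

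The length restriction cannot be dropped for rigid grammars. If $a$ is a sentence, its only type is $t$, which cannot be the functor of a conservative rule or of application. Then $aa$ is not a sentence.

**Theorem 13** *Under $\mathcal S_m$, the $(12m+5)$-valued grammars generate exactly the $\epsilon$-free context-free languages over $\Sigma$.*

**Proof:** One inclusion is Proposition 6. For the other, let $L$ be such a language and put $\lambda=\sqrt{m(m+1)}$. Then
$$\frac{2m}{\lambda-m}=2(\lambda+m)<4m+1 .$$
Lemma 7 gives a prefixed grammar $H$ for $L\cap\Sigma^{\ge2}$ with $w_a(H,\lambda)\le4m+1$ for all $a$. Apply Lemma 9 twice:

- to the productions with right-hand sides of odd length, with $(b_j)=(m+1,m,m+1,m,\dots)$ and $\gamma=1$;
- to those with right-hand sides of even length, with $(b_j)=(m,m+1,m,m+1,\dots)$ and $\gamma=2$.

In either forest, the children of a node with $m+1$ children lie on a level that contains no leaves and allows at most $m$ children. The union is therefore an $m$-forest. It has at most $12m+3$ roots per letter. Lemma 11 adds one type per letter, and the one-letter words of $L$ require at most one more. $\square$

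### 4.3 Linear rules

Selection rules discard parts of their functor. This is not essential. Call a rule *linear* if each variable occurs in it exactly twice and, when slashes are read as implications, $F\to A\to C$ is the type of a closed $\lambda$-term that uses each bound variable exactly once.

We shall store every piece of information in a type of the form $T/T$, so that unused parts cancel. Such doubling also appears in (Vishnikin and Okhotin, 2025).

**Theorem 14** *There is a set of $m+1$ linear conservative rules under which the $(2m^2+2m+3)$-valued grammars generate exactly the $\epsilon$-free context-free languages over $\Sigma$.*

**Proof:** Put $r=m+1$ and abbreviate
$$E_i[U,K,Z]=U/Y_1/\cdots/Y_{2i-2}/K/Z/Y_{2i+1}/\cdots/Y_{2r}.$$
For $1\le i\le r$, the $i$-th rule is
$$X/\bigl(E_i[U,(P/Q),Z]\;/\;(E_i[V,(W/W),Z'])\bigr),\quad U/V/(P/Q)\ \Rightarrow\ X/(Z'/Z).$$
It is conservative, because $X,Z,Z'$ each occur once in the functor and once in the result, and the functor has more slashes. Every variable occurs twice. A linear term for the rule is
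$$\lambda f\,g\,d.\ f\bigl(\lambda h\,\vec y\,z\,k\,\vec y\,'.\ g\,k\,(h\,\vec y\,(d\,z)\,(\lambda w.w)\,\vec y\,')\bigr),$$
where $\vec y=y_{2r}\dots y_{2i+1}$ and $\vec y\,'=y_{2i-2}\dots y_1$.

Let $L$ be $\epsilon$-free and context-free. For each letter $a$, apply Lemmas 7 and 9 to the context-free language $\{z\in\Sigma^{\ge2}\mid az\in L\}$, with $\lambda=b_j=m+1$ and $\eta=\gamma=1$. Use disjoint sets of nonterminals, with start symbols $S_a$. Together the forests have at most $m(2m+1)$ roots per letter, and every node has at most $r$ children.

Take distinct primitive types $o$ and $p_\alpha$, different from $t$, now including the symbols $S_a$. A leaf labelled $B$ has code $\kappa(v)=p_B$. An inner node with children $v_1,\dots,v_j$ on edges labelled $\alpha_1,\dots,\alpha_j$ has code
$$\kappa(v)=o/(p_{\alpha_1}/p_{\alpha_1})/\kappa(v_1)/\cdots/(p_{\alpha_j}/p_{\alpha_j})/\kappa(v_j)/o/\cdots/o ,$$
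padded to exactly $2r$ arguments. Put
$$\tau(v)=o/o/(\kappa(v)/\kappa(v)),\qquad \hat\alpha=o/o/(p_\alpha/p_\alpha).$$
Assign to the letter $a$:

- the types of the roots labelled $a$;
- the types $\hat a$ and $t/\hat S_a$;
- the type $t/\hat b$ for each letter $b$ with $ab\in L$;
- the type $t$, if $a\in L$.

These are at most $2m^2+2m+3$ types.

Consider combinations among the types $\tau(v)$, $\hat\alpha$, $t/\hat\alpha$ and $t$. None of these has the form $\kappa(v)/\kappa(v)$ or $p_\alpha/p_\alpha$, since no code and no $p_\alpha$ equals $o/o$ or $t$. So application only combines $t/\hat\alpha$ with $\hat\alpha$.

The schema $E_i$ matches neither $o/o$ nor a primitive type. So the $i$-th rule applies only to a functor $\tau(v)$ for which $v$ has an $i$-th child. Matching forces $U=V=o$ and $P=Q=p_{\alpha_i}$. Hence the argument is $\hat\alpha_i$ and the result is $\tau(v_i)$.

Moreover, $\tau(v)=\hat\alpha$ holds exactly when $v$ is a leaf labelled $\alpha$. The two inductions of Lemma 11 now show that a string has type $\hat\alpha$ exactly when $\alpha$ derives it. The strings of type $t$ are therefore those of $L$. Proposition 6 gives the converse inclusion. $\square$

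### 4.4 A necessary condition on the number of rules

With $m-1$ rules and application, a functor can have $m$ continuations, as many as there are letters. Counting continuations therefore does not show that Theorem 13 is optimal. The next lemma shows that application can never be used at its full rate alongside another rule.

**Lemma 15** *Let $m\ge2$, and let $\mathcal R$ consist of at most $m-1$ functor-determined rules. There are constants $\Gamma$ and $1<\mu<m$, depending only on $\mathcal R$ and $m$, with the following property. In any $k$-valued grammar over $\Sigma$, the strings of length at most $n$ have at most $\Gamma k\mu^n$ different types altogether.*

**Proof:** Number the rules from 1, and let rule $i$ have functor $F_i$ and result $C_i$. Form a weighted graph on the set of all types:

- An edge labelled 0 leads from $A|B$ to $A$. Its weight is 1 if $B$ is lexical, and 2 otherwise.
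- An edge labelled $i\ge1$, of weight 1, leads from each instance $\theta(F_i)$ to $\theta(C_i)$.

All labels lie in $\{0,\dots,m-1\}$. Since the rules are functor-determined, at most one edge with a given label leaves a given type.

Every type of a string of length $n$ is reached from a lexical type by a path of weight at most $n-1$. Indeed, follow the functors in its derivation. Each argument accounts for at least one letter, and an argument of non-lexical type for at least two.

*Sources.* Declare all lexical types to be *sources*. If $\mathcal R$ is empty, put $D=1$. Otherwise write
$$C_1=h|B_s|\cdots|B_1,\qquad F_1=h'|A_q|\cdots|A_1 ,$$
where $h,h'$ are variables or primitive types, and put $D=\max(s+1,q)$. The path labelled $10^s$ leads from $\theta(F_1)$ to $\theta(h)$. There are three cases.

(i) $h$ is primitive. Add $h$ to the sources.

(ii) $h$ is the variable $h'$. Add no sources.

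(iii) $h$ is a variable other than $h'$. It then occurs in some $A_j$; fix such a $j$ and a position $\pi$ of $h$ in $A_j$. For each lexical type that has a subtype at position $\pi$, add that subtype to the sources.

In all cases there are at most $2km$ sources.

*Optimal paths.* Compare paths first by weight and then by their number of edges with nonzero label. Call a path from a source *optimal* if no smaller path leads from any source to the same endpoint. A *segment* is a contiguous part of an optimal path. Both quantities being compared are additive. So no segment has a smaller path with the same ends, and no nonempty segment ends at a source.

We claim that for every type $T$ there is a word $f\in\{0,\dots,m-1\}^D$ such that a segment from $T$ labelled $f$ either does not exist or has weight at least $D+1$. It is enough to find a word of length at most $D$ that labels no segment from $T$, or whose path contains an edge of weight 2. Such a word can be padded with zeros.

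If no edge labelled 1 leaves $T$, take the word $1$. Otherwise $T=\theta(F_1)$ for some $\theta$.

- In case (i), the path $10^s$ ends at a source, so it is not a segment.
- In case (ii), both $10^s$ and $0^q$ lead from $T$ to $\theta(h)$. They have different numbers of nonzero labels, so one is strictly larger. That one is not a segment.
- In case (iii), if $\theta(A_j)$ is lexical, then $10^s$ ends at a source. If it is not lexical, the last edge of the path $0^j$ has weight 2.

This proves the claim.

*Counting.* For $0<x<1$, the sum of $x^{\text{weight}}$ over the segments with $D$ edges that start at a given type is consequently at most
$$\varphi(x)=(m^D-1)x^D+x^{D+1}.$$
We have $\varphi(1/m)=1-m^{-D}+m^{-D-1}<1$. Choose $1<\mu<m$ with $\varphi(1/\mu)<1$.

Cut each optimal path into segments of $D$ edges and one shorter remainder. From a given type there are at most $m^D$ possible remainders. Hence
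$$\sum_{\text{optimal paths}}\mu^{-\text{weight}}\le\frac{2km\cdot m^D}{1-\varphi(1/\mu)}=:\Gamma k .$$
Each type of a string of length at most $n$ is the endpoint of an optimal path of weight less than $n$. It therefore contributes at least $\mu^{-n}$ to the sum. $\square$

**Theorem 16** *Let $\mathcal R$ consist of fewer than $m$ functor-determined rules. For every $k$, some finite subset of $\Sigma^{\ge2}$ is not generated by any $k$-valued grammar under $\mathcal R$.*

**Proof:** If $m=1$, then $\mathcal R$ is empty. The finite subsets of $\Sigma^{\ge2}$ have infinite elasticity, so Theorem 4 applies.

Let $m\ge2$, and put $N=\lceil\Gamma k\mu^n\rceil$. Given a $k$-valued grammar, assign distinct numbers from $1,\dots,N$ to the types of strings of length at most $n$. Record which numbers are assigned to which letters, and the number of $t$ if it has one.

There are at most $m+1$ rules, counting the two application rules. For each rule and each numbered type $T$, record:

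1. the number of the result, if $T$ matches the functor and the result is numbered;
2. the tuple of values of the variables shared by functor and argument, if $T$ matches the functor;
3. the tuple of values of those same variables, if $T$ matches the argument.

A rule combines two types exactly when they match its functor and argument respectively and their tuples agree. Only equality of tuples matters, so for each rule we may replace the tuples by numbers from $1,\dots,2N$.

By induction on length, this record determines the numbered types of all strings of length at most $n$. In particular it determines which strings in $\Sigma^n$ are generated. The number of possible records is at most
$$2^{mN}(2N+1)^{3(m+1)N+1}=2^{O(n\mu^n)}$$
for fixed $k$, $m$ and $\mathcal R$. Since $\mu<m$, for large $n$ this is less than $2^{m^n}$, the number of subsets of $\Sigma^n$. $\square$

Theorems 13 and 16 give the main result.

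**Theorem 17** *The least number of conservative rules under which, for some $k$, the $k$-valued grammars generate all $\epsilon$-free context-free languages over $\Sigma$ is exactly $|\Sigma|$. The number is the same if only the finite $\epsilon$-free languages are required, or if all functor-determined rules are admitted.*

### 4.5 Consequences for finite elasticity

**Corollary 18** *Under $\mathcal S_{3m+1}$ the rigid grammars over $\Sigma$ are not learnable from strings. Their string languages and their structure languages both have infinite elasticity. There is no $k$ such that each of their string languages has a $k$-valued classical grammar.*

**Proof:** By Theorem 12 the class contains the languages $\{z\mid2\le|z|\le n\}$ and their union. It therefore has infinite elasticity, and it is not learnable by Theorem 2. A string is the yield of finitely many structures, so Theorem 3 gives infinite elasticity of the structure languages. The last statement follows from Theorem 4. $\square$

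**Corollary 19** *Under application and the single conservative rule*
$$X/(Y/(U/K))/Z,\quad W/K\ \Rightarrow\ U,$$
*the string languages and the structure languages of the rigid grammars over 17 letters have infinite elasticity.*

**Proof:** This rule is $\mathcal S_1$. By Theorem 13, the 17-valued string languages over $\{a\}$ have infinite elasticity. Distributing the types of $a$ over letters $a_1,\dots,a_{17}$ shows that each of them is obtained from a rigid string language by erasing subscripts. Apply Theorem 3 to this relation, and then to the yield relation. $\square$

The proof of Theorem 14 in (Costa Florêncio, 2001) needs one $k$ for the whole class, while its Lemma 12 supplies one $k$ for each grammar. The corollaries show that this gap cannot be closed. They do not conflict with the learnability of rigid grammars from rule-labelled structures (Kanazawa, 1998), since finite elasticity is not necessary for learnability.

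## 5 Concluding Remarks

Lowering the degree keeps combinatory grammars context-free, but it does not make a bound on lexical ambiguity restrictive. With one suitably chosen conservative rule per letter, boundedly many type assignments give every $\epsilon$-free context-free language. With fewer rules they do not even give every finite one. In particular, no finite set of conservative rules does for all alphabets what the Lambek calculus does in Safiullin's theorem.

Two numbers remain undetermined. For rigid grammars and languages in $\Sigma^{\ge2}$, the least number of conservative rules lies between $m$ and $3m+1$. For bounded ambiguity with linear conservative rules, it is $m$ or $m+1$.

## References

- Christophe Costa Florêncio. 2001. Combinatory categorial grammars and finite elasticity. In *Proceedings of Benelearn 2001*.
- E. M. Gold. 1967. Language identification in the limit. *Information and Control*, 10:447–474.
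- Sheila A. Greibach. 1965. A new normal-form theorem for context-free phrase structure grammars. *Journal of the ACM*, 12:42–52.
- Makoto Kanazawa. 1998. *Learnable Classes of Categorial Grammars*. CSLI Publications, Stanford.
- Leon G. Kraft. 1949. *A Device for Quantizing, Grouping, and Coding Amplitude-Modulated Pulses*. Master's thesis, MIT.
- Stepan Kuznetsov. 2021. Complexity of the infinitary Lambek calculus with Kleene star. *The Review of Symbolic Logic*, 14. arXiv:2005.00404.
- Erwan Moreau. 2005. Learnable classes of general combinatory grammars. In *Logical Aspects of Computational Linguistics*, pages 189–204. Springer.
- T. Motoki, T. Shinohara, and K. Wright. 1991. The correct definition of finite elasticity: Corrigendum to identification of unions. In *The Fourth Workshop on Computational Learning Theory*. Morgan Kaufmann.
- A. N. Safiullin. 2007. Derivability of admissible rules with simple premises in the Lambek calculus. *Moscow University Mathematics Bulletin*, 62(4).
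- Maxim Vishnikin and Alexander Okhotin. 2025. Categorial grammars with unique category assignment. arXiv:2505.14559.
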